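# On the best tracking accuracy under doubly-compressed communication: a cube-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly-compressed diffusion LMS saves energy by shortening both the estimates sent to a node and the gradients it returns. We determine how accurately any strategy can track under these two restrictions. In our model, $N$ sensors observe an $L$-dimensional drifting regression vector and report to a hub. Each sensor receives $M$ bits and sends $M_\nabla$ bits per iteration. For large $L$, we find the smallest steady-state mean-square deviation up to universal constant factors, for all $N$, $M$, $M_\nabla$ and all noise levels. At low noise, a large network improves on a single sensor by a factor of order $(NMM_\nabla)^{1/3}$, instead of $N$. A block LMS algorithm attains this gain. The converse covers nonlinear interactive strategies with unlimited memory, and rests on showing that what a sensor does not know about the parameter acts as measurement noise. Finally, we show that storing the energy for $L$ bits changes only the constants, whereas storing the energy for $O(L\log N)$ bits turns the cube root into a square root, up to a factor $\sqrt{\log N}$.

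## I. Introduction

Adaptive networks are designed to follow quantities that change over time. When their agents can exchange complete vectors, cooperation gives them a much smaller error than they would achieve alone [2]. On wireless sensors, however, these exchanges consume most of the available energy.

The usual remedies are to consult fewer neighbors [3], to transmit fewer entries [4], or to transmit projections [5]. Harrane, Flamary and Richard [1] noted that gradient sharing involves two messages, and shortened both. In their doubly-compressed diffusion LMS (DCD), a node sends $M$ entries of its estimate and receives $M_\nabla$ entries of a gradient in return. They analyzed DCD for a constant parameter, and tested it on sensors powered by solar cells and supercapacitors. Later work covers differential quantization [6] and drifting parameters [7]. These analyses describe given algorithms. They do not say how well the best algorithm performs, how the budget should be split, or whether a sensor should compress or sleep.

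Limits valid for all algorithms are known for static estimation [8]–[11], and for tracking a source observed in additive noise [12]. They charge only the bits that the sensors send. For regression, the static bounds are proportional to the noise variance, so they say little at high signal-to-noise ratio. Compression in both directions has been studied in optimization [13], [14]. The closest result is the M3 method [15], which reduces communication by a factor $N^{1/3}$ when the local costs are similar. The lower bounds in [15], [16] concern worst-case nonconvex costs, prescribed compressors and a restricted class of algorithms.

In this paper, we characterize the optimal tracking error when both directions are limited. We first state the results and give an algorithm that attains them. We then prove a converse that places no restriction on the encoders. Its main ingredient, Lemma 2, replaces the noise variance in the Fisher information bounds of [10], [11] by the noise variance plus the sensor's own uncertainty. We close with design rules. Technical proofs are in the Appendix.

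*Notation:* We write $\|\cdot\|$ for the Euclidean or operator norm, $\phi_s$ for the density of $\mathcal N(0,s)$, and $x_+=\max\{x,0\}$. Information is measured in nats. The relation $\asymp$ means equality up to universal constant factors. The symbols $O$, $o$ and $o_P$ (in probability) refer to $L\to\infty$ with all other parameters fixed.

## II. Tracking with a communication budget

### A. Data model

At iteration $i\ge1$, sensor $k\in\{1,\dots,N\}$ observes $u_{k,i}\in\mathbb R^L$ and $d_k(i)$, where

$$d_k(i)=u_{k,i}^\top w_i+v_k(i),\qquad w_i=w_{i-1}+z_i,\qquad w_0=0. \tag{1}$$

**Assumption 1** The variables $u_{k,i}\sim\mathcal N(0,I_L)$, $v_k(i)\sim\mathcal N(0,\sigma^2)$ and $z_i\sim\mathcal N(0,DL^{-2}I_L)$ are mutually independent, with $\sigma,D>0$.

Thus $D$ is the mean-square drift over $L$ iterations. It is also the order of the tracking error of one LMS filter at low noise.

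### B. Strategies

The sensors communicate with a hub that has no data of its own. A *strategy* has a schedule, fixed in advance, that lists the one-bit transmissions of each iteration in order. Each bit is an arbitrary measurable function of the sender's data so far, the bits it has received, and a random seed shared by all. Messages between sensors are covered, since the hub can relay them. Any number of rounds may take place within an iteration.

**Assumption 2** In any $n$ consecutive iterations, each sensor receives at most $Mn+SL$ bits and sends at most $M_\nabla n+SL$ bits. Here $M,M_\nabla\geq1$ are integers and $S\ge0$.

We count bits because an unquantized entry can carry unlimited information. The parameter $S$ models energy storage, and $S=0$ imposes the budget at every iteration.

The hub forms an estimate $\hat w_i$ from the seed and the bits it has received. Let

$$\mathrm{MSD}^\star=\inf_{\text{strategies}}\ \limsup_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb E\|w_i-\hat w_i\|^2 .$$

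### C. Main results

Define

$$\Phi(m,\nu)=\frac DN+\frac{D}{\sqrt{Nm}}+\sqrt{\frac{D\nu}{N}}+\left(\frac{D^2\nu}{Nm}\right)^{1/3}. \tag{2}$$

In both theorems, $c,C>0$ are universal constants, and $L$ exceeds a threshold that depends on the other parameters.

**Theorem 1.** *If $S\le1$, then*

$$c\,\Phi\!\left(M_\nabla,\ \sigma^2+\frac DM\right)\le \mathrm{MSD}^\star\le C\,\Phi\!\left(M_\nabla,\ \sigma^2+\frac DM\right).$$

*The upper bound is attained with $S=0$.*

In particular, if $\sigma^2\le D/M$, then

$$\mathrm{MSD}^\star\asymp \frac{D}{\min\left\{N,\ \sqrt{NM},\ \sqrt{NM_\nabla},\ (NMM_\nabla)^{1/3}\right\}}. \tag{3}$$

The cube root is the smallest of the four terms as soon as $N\ge\max\{M,M_\nabla\}^2/\min\{M,M_\nabla\}$.

**Theorem 2.** *For every $S$, we have $\mathrm{MSD}^\star\ge c\,\Phi(M_\nabla,\sigma^2)$. If $S\ge6J$ with $J=\lceil\log_2(N+1)\rceil$, then*

$$\mathrm{MSD}^\star\le C\,\Phi\big(\min\{M_\nabla,M/J\},\ \sigma^2\big).$$

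The bounds of Theorem 2 match when $M\ge JM_\nabla$. They differ by a factor of order at most $\sqrt J$ when $M=M_\nabla$.

## III. Anchored doubly-compressed LMS

The sensors evaluate their gradients at a coarse copy of the hub's estimate, which we call the *anchor*. The hub knows the anchor and adds the averaged gradients to it. Keeping an accurate central model apart from a compressed local copy is an idea from [13], [14].

We quantize with one-bit random projections, in the spirit of [5]. Let $R$ be of order $L$, and let $\|x\|\le L^9$. The sender rounds $\|x\|$ at random, without bias, to an adjacent multiple $\hat n$ of $1/L$. It transmits $\hat n$ and $R'=R-O(\log L)$ signs, which give

$$Q_R(x)=\sqrt{\frac\pi2}\,\frac{\hat n}{R'}\sum_{l=1}^{R'}\operatorname{sign}(r_l^\top x)\,r_l .$$

The $r_l\sim\mathcal N(0,I_L)$ are drawn afresh from the seed. Since $\pi/2<2$, for large $L$ we have

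$$\mathbb E\,Q_R(x)=x,\qquad \mathbb E\|Q_R(x)-x\|^2\le\frac{2L}{R}\|x\|^2+o(1). \tag{4}$$

Time is divided into cycles of $3T$ iterations, where $T=\lceil\lambda L\rceil$. The sensors form $K\le N$ groups, each of size at least $N/(2K)$ and with its own anchor. The groups are active in turn. All anchors and the first estimate are zero.

> **Algorithm 1.** Cycle $b$, where $a$ is the anchor of the active group. The hub outputs $\hat w^{(b)}$ throughout the cycle.
>
> 1. *Downlink, $T$ iterations.* Repeat $J$ times: the hub sends $Q_R(\hat w^{(b)}-a)$, and the hub and the group set $a\leftarrow a+p\,Q_R(\hat w^{(b)}-a)$, with $p=R/(R+2L)$.
> 2. *Adaptation, $T$ iterations.* Each sensor of the group computes $g_k=\frac1T\sum_i u_{k,i}\,[d_k(i)-u_{k,i}^\top a]$ over these iterations.
> 3. *Uplink, $T$ iterations.* Each sensor of the group sends $Q_{R_\nabla}(g_k)$. The hub sets $\hat w^{(b+1)}$ to $a$ plus the average of these messages.

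Appendix C adds a safeguard that keeps the quantizers within range. It costs one bit per cycle in each direction, and adds $o(1)$ to the time averages below.

Let $x_b$ be the value of $w_i$ at the first iteration of cycle $b$, and let $\delta=DT/L$. Set $e_b=\mathbb E\|\hat w^{(b)}-x_b\|^2$, and let $\rho_b=\mathbb E\|a-x_b\|^2$ after step 1. We denote by $\bar e$ and $\bar\rho$ the upper limits of their time averages. These are finite by Appendix C.

### A. Anchor behavior analysis

We have $p^2(2L/R)=p(1-p)$. By (4), one round of step 1 therefore gives an anchor whose mean-square distance to $x_b$ is, up to $o(1)$, at most

$$\|(1-p)(a-x_b)+p(\hat w^{(b)}-x_b)\|^2+p(1-p)\|\hat w^{(b)}-a\|^2=(1-p)\|a-x_b\|^2+p\|\hat w^{(b)}-x_b\|^2 .$$

The drift since the previous activation is independent of the old anchor. With $\gamma=(1-p)^J$, we obtain $\rho_b\le\gamma(\rho_{b-K}+3K\delta)+(1-\gamma)e_b+o(1)$. Hence

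$$\bar\rho\le\bar e+\frac{3K\delta\gamma}{1-\gamma}+o(1). \tag{5}$$

### B. Mean-square error behavior analysis

Let $\bar w$ be the average of $w_i$ during step 2. Given the path $(w_i)$ and the anchor, the $g_k$ are independent. They have mean $\bar w-a$ and total variance

$$T^{-2}\sum_i\big[(L+1)\|w_i-a\|^2+L\sigma^2\big].$$

Moreover, $\mathbb E\|w_i-a\|^2\le\rho_b+2\delta$ during step 2, and $\mathbb E\|\bar w-x_{b+1}\|^2\le2\delta$. Using (4) with $\omega=2L/R_\nabla$, we find

$$\bar e\le2\delta+\Gamma\,(\bar\rho+2\delta+\sigma^2)+o(1),\qquad \Gamma=\frac{2K}{N}\left[(1+\omega)\frac{L+1}{T}+\omega\right]. \tag{6}$$

### C. Parameter setting

For both theorems we take $\lambda=80\,\Phi(m,\nu)/D$, with $m$ and $\nu$ as follows.

*Theorem 1.* Take $m=M_\nabla$, $\nu=\sigma^2+D/M$, $K=J=1$, $R=MT$ and $R_\nabla=M_\nabla T$. Spreading the bits evenly over their phases meets the budget with $S=0$. The drift term in (5) equals $6D/M$, and $\omega\le2/(\lambda m)$.

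*Theorem 2.* Take $J$ as in the theorem, $m=\min\{M_\nabla,M/J\}$, $\nu=\sigma^2$, and

$$K=\lceil2/(\lambda m)\rceil,\qquad R=2L,\qquad R_\nabla=\lfloor KT\max\{m,1\}\rfloor .$$

Since $\lambda\ge80/\sqrt{Nm}$ and $1/m\le J\le N$, we have $K\le N$. Then $\gamma=2^{-J}$ makes the drift term in (5) at most $3\delta$. Also, $\omega\le3/(K\lambda\max\{m,1\})\le3/2$ for large $L$.

It remains to check the budget in this second setting. Every $3KT$ iterations, a sensor receives one burst of $2JL\le KTM$ bits and sends $R_\nabla\le KTM_\nabla$ bits. If $K=1$, it spreads the latter evenly. If $K\ge2$, then $K<4/(\lambda m)$, so it can send them as one burst of at most $5JL$ bits. Thus $S=6J$ suffices.

In both settings, substitution into (6) gives

$$\Gamma\le\frac{20}{N\lambda}+\frac{20}{Nm\lambda^2}.$$

By the choice of $\lambda$, we have $\Gamma\le1/2$ and $\Gamma\nu\le\lambda D$. Combining (5) and (6) yields $\bar e\le2\delta+\Gamma(\bar e+5\delta+6\nu)+o(1)$, so $\bar e\le21\lambda D+o(1)$. The drift within a cycle adds at most $3\delta$. This proves both upper bounds.

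## IV. Limits that apply to every strategy

Set $\kappa=e^{-25}/8$ and $c_0=\kappa/6000$. We make no attempt to optimize constants.

**Proposition 1.** *Let $0<\lambda\le1/20$ and $\nu$ satisfy*

$$\lambda^2DN\min\{1,\lambda M_\nabla\}\le c_0\,\nu \tag{7}$$

*in one of the following cases:*

- *(a) $\nu=\sigma^2$;*
- *(b) $\nu=D/M$, with $S\le1$ and $\lambda\le1/(20M)$;*
- *(c) $\nu=\lambda D$.*

*Then $\mathrm{MSD}^\star\ge\kappa\lambda D/3$ for all large $L$.*

The three cases correspond to three sources of noise: the measurements, the limited downlink, and the hub's own ignorance of the recent drift.

### A. Reduction to a window

Let $T=\lceil\lambda L\rceil$ and $\delta=DT/L$. Let $H=\lfloor L/(8M)\rfloor$ in case (b), and $H=T$ otherwise. Then $T\le H\le L/8$ for large $L$.

Denote by $B_k$ the number of bits that sensor $k$ sends in the $T$ iterations ending at time $t$. By Assumption 2 and Markov's inequality, a set of times $t$ of lower density at least $1/2$ satisfies

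$$\sum_kB_k\le3NM_\nabla T. \tag{8}$$

Fix such a $t\geq H$. Condition on the seed, and on the path and data up to time $t-H$. Subtracting $u_{k,i}^\top w_{t-H}$ from later measurements leaves model (1) on the times $1,\dots,H$, with a deterministic strategy.

It therefore suffices to prove $\mathbb E\|w_H-\hat w_H\|^2\ge(1-o(1))\kappa\delta$ for such strategies under (8). We fix an arbitrary sequence of them, one for each $L$, which makes the resulting bound uniform.

On the window $W=\{H-T+1,\dots,H\}$, write

$$w_j=w_{H-T}+\alpha_j\sqrt{\delta/L}\;\theta+\tilde w_j,\qquad\alpha_j=\frac{j-H+T}{T}.$$

Here $\theta\sim\mathcal N(0,I_L)$ is the normalized total increment, and $(\tilde w_j)$ is an independent Gaussian bridge with $\tilde w_H=0$. Let $\Xi$ consist of this bridge and of the path and data up to time $H-T$. Then $\theta$ is independent of $\Xi$.

Let $\Pi$ be the string of bits sent to the hub during $W$, and $\Pi^n$ its first $n$ bits. Given $\Xi$, the downlink bits are functions of the earlier bits of $\Pi$. Hence the event $\{\Pi^n=\pi\}$ is an intersection of $N$ events, each involving the window data of one sensor. This is the rectangle property of communication protocols. It gives

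$$\mathbb P(\Pi^n=\pi\mid\theta,\Xi)=\prod_kp_k(\pi\mid\theta), \tag{9}$$

where $p_k$ is the probability that the data of sensor $k$ are consistent with $\pi$. We write $p_{-k}$ for the product of the other factors. Define

$$\iota_n=\log\frac{\mathbb P(\Pi^n\mid\theta,\Xi)}{\mathbb P(\Pi^n\mid\Xi)} .$$

In Lemmas 1–3, communication stops after the $n$-th bit of $\Pi$, and we assume

$$\mathbb P(\iota_n>L)=o(1). \tag{10}$$

Section IV-D establishes (10) by induction.

### B. Uncertainty of a sensor

Split each vector $x\in\mathbb R^L$ into halves $x'$ and $x''$, of sizes $\lfloor L/2\rfloor$ and $\lceil L/2\rceil$ in either order. The *view* of a sensor consists of its data at times $1,\dots,H$ and the bits it has exchanged. In cases (a), (b) and (c) respectively, set

$$\varepsilon_j=0,\qquad\varepsilon_j=\frac{\kappa D}{20M},\qquad\varepsilon_j=\kappa\alpha_j^2\delta .$$

In all three cases,

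$$\frac{\alpha_j^2}{\sigma^2+\varepsilon_j}\le\frac{20}{\kappa\nu}. \tag{11}$$

**Lemma 1.** *Let $j\in W$ and $0<\beta\le L/D$. Let $y$ be $w_j''$ plus independent $\mathcal N(0,\beta^{-1}I)$ noise. If $\hat x$ is a function of $y$ and of the view of one sensor, then*

$$\mathbb P(\|w_j''-\hat x\|^2<\varepsilon_j)=o(1),$$

*uniformly in $j$, $\beta$ and $\hat x$.*

*Proof.* For a standard Gaussian $g\in\mathbb R^\ell$, any point $a$ and any $0<s<1$, Chernoff's bound gives

$$\mathbb P(\|g-a\|^2<s\ell)\le(es)^{\ell/2}. \tag{12}$$

Suppose that a half-vector $X\sim\mathcal N(0,\varsigma I)$, with $\varsigma\le D/L$, is observed through at most $L/8$ fixed linear forms and through $X+\mathcal N(0,\beta^{-1}I)$. On a subspace of dimension $\lceil L/4\rceil$, its posterior is isotropic Gaussian with variance at least $\varsigma/2$. By (12) with $s=8\kappa$, every estimator satisfies

$$\mathbb P(\|X-\hat X\|^2<\kappa\varsigma L)\le e^{-3L}. \tag{13}$$

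Case (a) is trivial. In case (b), take $X=w_j''$, so that $\varsigma L=Dj/L\ge D/(20M)$. The path is a linear function of $X$ plus an independent process. Given that process, the regressors and the noises, the sensor's data depend on $X$ through $H$ linear forms. The sensor receives at most $MH+SL\le9L/8$ bits. Apply (13) to each possible received string, and take a union bound.

In case (c), consider sensor $k$ and condition on $\Xi$. Factor $\mathbb P(\Pi^n=\pi\mid\Xi)$ into one conditional probability per bit. Let $q_k(\pi)$ be the product over the bits of sensor $k$, and $q_{-k}(\pi)$ the product over the other bits.

Consider a simulated law in which those other bits are drawn according to $q_{-k}$, using independent coins. Under this law, the view is a function of the sensor's data, $\Xi$ and the coins. Thus (13) applies with $X=\alpha_j\sqrt{\delta/L}\,\theta''$.

The likelihood ratio of the true law to the simulated law is

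$$\frac{p_{-k}}{q_{-k}}=e^{\iota_n}\frac{q_k}{p_k}.$$

We have $\mathbb E[q_k/p_k\mid\theta,\Xi]\le\sum_\pi q_k(\pi)p_{-k}(\pi\mid\theta)=1$. By (10), the ratio is at most $Le^L$ with probability $1-o(1)$. The required probability is then at most $Le^{-2L}+o(1)$. ∎

### C. Score of the messages

Fix a sensor and omit its index. Let $\mathcal B$ be the $\sigma$-field generated by the path, the bits, and all data of all sensors except this sensor's half-regressors $u_j''$, $j\in W$. An observer with $\mathcal B$ knows every $w_j$ and $d(j)$ exactly. The next lemma says that it still cannot separate the noise $v(j)$ from the sensor's uncertainty.

**Lemma 2.** *Let $\tau_j=\sigma^2\varepsilon_j/(\sigma^2+\varepsilon_j)$. Then*

$$\frac1T\sum_{j\in W}\mathbb E\big(\tau_j-\operatorname{Var}(v(j)\mid\mathcal B)\big)_+=o(1).$$

The proof is in Appendix B. It uses only Lemma 1 and the fact that the sensor sends $O(L)$ bits during $W$.

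**Lemma 3.** *We have $\mathbb E\|\nabla_\theta\iota_n\|^2=O(L)$ and $\mathbb E\big(\|\nabla_\theta\iota_n\|^2-L/8\big)_+=o(L)$.*

*Proof.* Let $\mathcal H$ be generated by $(\Pi^n,\theta,\Xi)$. Differentiating the Gaussian densities in (9) gives $\nabla_\theta\iota_n=\sum_k\bar s_k$, where

$$\bar s_k=\mathbb E[s_k\mid\mathcal H],\qquad s_k=\frac{\sqrt{\delta/L}}{\sigma^2}\sum_{j\in W}\alpha_ju_{k,j}v_k(j).$$

Since $\mathbb E\|s_k\|^4=O(L^2)$, the variable $\|\nabla_\theta\iota_n\|^2/L$ has a bounded second moment. It is therefore enough to bound it in probability.

By the rectangle property, the sensors' window data are independent given $\mathcal H$. For $k\ne l$, it follows that $\bar s_k^\top\bar s_l=\mathbb E[s_k^\top s_l\mid\mathcal H]$. This is $o_P(L)$, because $\mathbb E(s_k^\top s_l)^2=O(L)$.

Now fix $k$, and let $\hat v_j=\mathbb E[v(j)\mid\mathcal B]$. Note that $\mathcal H\subset\mathcal B$ and that $u_j'$ is $\mathcal B$-measurable. If $a$ is the unit vector along $\bar s_k'$, the Cauchy–Schwarz inequality gives

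$$\|\bar s_k'\|^2\le\frac{\delta}{L\sigma^4}\;\mathbb E\Big[\sum_j(a^\top u_j')^2\Bigm|\mathcal H\Big]\;\mathbb E\Big[\sum_j\alpha_j^2\hat v_j^2\Bigm|\mathcal H\Big]. \tag{14}$$

For the last factor, write $\hat v_j^2=\mathbb E[v(j)^2\mid\mathcal B]-\operatorname{Var}(v(j)\mid\mathcal B)$. The sum $\sum_j\alpha_j^2(v(j)^2-\sigma^2)$ has mean absolute value $o(L)$. By Lemma 2 and (11), the last factor is at most

$$\sum_j\alpha_j^2(\sigma^2-\tau_j)+o_P(L)\le\frac{20\sigma^4T}{\kappa\nu}+o_P(L).$$

For the other factor, conditioning on $\mathcal H$ fixes $a$ and restricts the sensor's data to an event of probability $p_k$. Since $\mathbb E\exp(\chi_T^2/4)=2^{T/2}$, Jensen's inequality bounds this factor by $2T+4\log(1/p_k)$. Also,

$$\mathbb E[1/p_k\mid\theta,\Xi]\le\sum_\pi p_{-k}(\pi\mid\theta)\le2^{B_k},$$

so $\log(1/p_k)\le B_k+o_P(L)$. The same factor is at most $\mathbb E[\|U'\|^2\mid\mathcal H]$, where $U'$ has rows $u_j'^\top$. The standard bound on the norm of a Gaussian matrix gives $\mathbb E(\|U'\|^2-4L)_+=o(L)$. Altogether, this factor is at most $4\min\{L,T+B_k\}+o_P(L)$.

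The same argument bounds $\bar s_k''$, with the halves exchanged. By (8), $\sum_k\min\{L,T+B_k\}\le4N\min\{L,M_\nabla T\}$. Summing (14) over both halves and all sensors gives

$$\|\nabla_\theta\iota_n\|^2\le\frac{640}{\kappa\nu}\lambda^2DN\min\{1,\lambda M_\nabla\}\,L+o_P(L).$$

By (7), the coefficient of $L$ is less than $1/8$. ∎

### D. Information that reaches the hub

We first show that (10) implies the stronger statement

$$\mathbb P(\iota_n>L/2)=o(1). \tag{15}$$

Gross's inequality [17] states that, under the standard Gaussian measure,

$$\int f^2\log f^2-\Big(\int f^2\Big)\log\int f^2\le2\int\|\nabla f\|^2 .$$

Let $\chi$ equal $0$ below $L/4$, equal $1$ above $L/2$, and be linear in between. Given $(\Pi^n,\Xi)$, the posterior density of $\theta$ relative to its prior is $e^{\iota_n}$. Apply the inequality to $f=e^{\iota_n/2}\chi(\iota_n)$ and average over $(\Pi^n,\Xi)$. Using $\int f^2\le1$, $\chi^2\log\chi^2\ge-1$ and Lemma 3, we obtain

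$$\frac L4\,\mathbb E\chi^2-1\le\mathbb E\big[(\chi^2+64L^{-2})\|\nabla_\theta\iota_n\|^2\big]\le\frac L8\,\mathbb E\chi^2+o(L).$$

Hence $\mathbb E\chi^2=o(1)$, which proves (15).

Next, append at most $L/2$ bits to $\Pi^n$. The increase in $\iota$ is at most minus the logarithm of their probability given $(\Pi^n,\Xi)$. This exceeds $L/2$ with probability at most $(2/e)^{L/2}$. So (15) for one prefix implies (10) for the next.

We have $\iota_0=0$, and (8) shows that a bounded number of such steps exhausts $\Pi$. Thus (15) holds for the whole string. By (12), every function $\hat\theta$ of $(\Pi,\Xi)$ then satisfies

$$\mathbb P(\|\theta-\hat\theta\|^2<\kappa L)\le o(1)+e^{L/2}(e\kappa)^{L/2}=o(1).$$

Since $w_H=w_{H-T}+\sqrt{\delta/L}\,\theta$, the hub's mean-square error is at least $(1-o(1))\kappa\delta$. This proves Proposition 1. ∎

### E. Lower bounds of Theorems 1 and 2

Define

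$$\Lambda_0=\max\Big\{\frac1N,\frac1{\sqrt{NM_\nabla}}\Big\},\qquad\Lambda(\nu)=\max\Big\{\Big(\frac{\nu}{DN}\Big)^{1/2},\Big(\frac{\nu}{DNM_\nabla}\Big)^{1/3}\Big\}.$$

Case (c), with $\lambda=c_0\Lambda_0$, gives $\mathrm{MSD}^\star\ge cD\Lambda_0$.

If $\Lambda(\sigma^2)\le1$, case (a) with $\lambda=c_0\Lambda(\sigma^2)$ gives $\mathrm{MSD}^\star\ge cD\Lambda(\sigma^2)$. Otherwise $\Lambda(\sigma^2)=\sqrt{\sigma^2/(DN)}$. In that event, take $\lambda=\Lambda(\sigma^2)$ and give the hub $\Xi$ and all the data. The posterior precision matrix of $\theta$ has expectation at most $(1+\delta NT/(L\sigma^2))I_L=(2+o(1))I_L$. By Jensen's inequality, the error is at least $\delta/(2+o(1))$, which gives the same conclusion. These bounds hold for every $S$ and prove the lower bound of Theorem 2.

Now let $S\le1$ and $\Lambda=\Lambda(D/M)$. If $\Lambda\le1/M$, case (b) with $\lambda=c_0\Lambda$ gives $\mathrm{MSD}^\star\ge cD\Lambda$. If $\Lambda>1/M$, then either $\Lambda^2=1/(NM)<\Lambda/N$ or $\Lambda^3=1/(NMM_\nabla)<\Lambda/(NM_\nabla)$. In both events $\Lambda<\Lambda_0$, so the bound already holds. Finally,

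$$\Phi(M_\nabla,\sigma^2+D/M)\le2D\big[\Lambda_0+\Lambda(\sigma^2)+\Lambda(D/M)\big].$$

This proves Theorem 1. ∎

## V. Design rules

*1) Compression without loss.* For large budgets, Theorem 1 gives the error $D/N+\sqrt{D\sigma^2/N}$. Comparing the terms of (2) shows that, for $S\le1$, this order is preserved exactly when

$$M_\nabla\gtrsim\min\Big\{N,\sqrt{ND/\sigma^2}\Big\}\qquad\text{and}\qquad M\gtrsim\min\{N,D/\sigma^2\}.$$

Neither requirement involves $L$.

*2) Splitting the budget.* The compression ratio of [1] depends on the sum $M+M_\nabla$. At low noise, the optimal error of a large network depends on the product $MM_\nabla$, so an even split is order-optimal. At high noise, downlink bits beyond $D/\sigma^2$ improve only the constant.

*3) Where the estimate is formed.* For $S\le1$, case (b) of Lemma 1 shows that no sensor can itself track with an error below order $D/M$, however large the network. The hub can do better by an unbounded factor. This requires it to know more than it can tell any sensor.

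*4) Compressing or sleeping.* Suppose that $M=M_\nabla\le N$ and $\sigma^2\le D/\sqrt{NM}$. With $S\le1$, the best gain over one sensor has order $(NM^2)^{1/3}$. With $S\ge6J$, it has order between $\sqrt{NM/J}$ and $\sqrt{NM}$. The larger gain is obtained by waking a few sensors at a time and refreshing their anchors completely. Hence the capacity of the supercapacitor changes the scaling exponent, even at a fixed harvested power.

## VI. Conclusion

We determined the order of the optimal tracking error when each sensor is limited in both what it hears and what it says. The downlink acts as additional measurement noise of variance $D/M$. This produces a cube-root law, which sufficient energy storage removes.

The results assume white Gaussian regressors and schedules fixed in advance. The threshold on $L$ in the converse is not explicit and may be very large. The sharp constants remain open, as does the factor $\sqrt J$ in Theorem 2.

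## VII. Appendix

### A. A preliminary result

The following lemma says that an inner product contains a Gaussian component when little is known about one of its factors. It is related to the theorem of Diaconis and Freedman on projections [18], and to the anti-concentration inequality of Chakrabarti and Regev [19]. The use of a noisy observation to make a covariance small follows Eldan [20].

**Lemma 4.** *Let $u\sim\mathcal N(0,I)$ and let $x$ be Gaussian with $\mathbb E\|x\|^2\le D$. Assume that they are conditionally independent given $\mathcal F$, and let $\mathcal I$ be the mutual information between $u$ and $\mathcal F$. There is $\beta\in[L/(2D),L/D]$ with the following property. Let $y$ be $x$ plus independent $\mathcal N(0,\beta^{-1}I)$ noise, let $\bar x=\mathbb E[x\mid\mathcal F,y]$, and let $h=x-\bar x$. For every real $\xi$,*

$$\mathbb E\,\Big|\mathbb E\big[e^{\mathrm i\xi u^\top x}-e^{\mathrm i\xi u^\top\bar x-\xi^2\|h\|^2/2}\bigm|\mathcal F,x,y\big]\Big|\le|\xi|\Big(2\sqrt{D\mathcal I/L}+(2D^2/L)^{1/4}\Big).$$

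*Proof.* Let $\Sigma_\beta=\operatorname{Cov}(x\mid\mathcal F,y)$. We use the identity $\frac{d}{d\beta}\mathbb E\operatorname{tr}\Sigma_\beta=-\mathbb E\|\Sigma_\beta\|_F^2$ for the Gaussian channel [20], [21]. Since $0\le\mathbb E\operatorname{tr}\Sigma_\beta\le D$, some $\beta$ in the interval satisfies $\mathbb E\|\Sigma_\beta\|_F^2\le2D^2/L$. Comparison with the estimator $y$ also gives $\mathbb E[hh^\top\mid\mathcal F]\preceq(2D/L)I$.

Talagrand's inequality [22] states that any law can be coupled to the standard Gaussian law with mean-square distance at most twice their relative entropy. Applying it given $\mathcal F$, we obtain $g\sim\mathcal N(0,I)$ with $\mathbb E\|u-g\|^2\le2\mathcal I$. We take $(u,g)$ independent of $(x,y)$ given $\mathcal F$. Then $\mathbb E((u-g)^\top h)^2\le4D\mathcal I/L$. Replacing $u^\top h$ by $g^\top h$ therefore costs at most the first term of the bound.

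Condition on $(\mathcal F,y)$, and put $\psi_h(g)=e^{\mathrm i\xi g^\top h}-e^{-\xi^2\|h\|^2/2}$. It remains to bound $\mathbb E_h|A(h)|$, where $A(h)=\mathbb E_{u,g}[e^{\mathrm i\xi u^\top\bar x}\psi_h(g)]$. Choose $|\vartheta(h)|=1$ with $\vartheta A=|A|$, and let $\tilde h$ be an independent copy of $h$. By Cauchy–Schwarz,

$$(\mathbb E_h|A|)^2\le\mathbb E_g\big|\mathbb E_h\vartheta(h)\psi_h(g)\big|^2\le\mathbb E_{h,\tilde h}\Big|e^{-\xi^2\|h-\tilde h\|^2/2}-e^{-\xi^2(\|h\|^2+\|\tilde h\|^2)/2}\Big|.$$

The right side is at most $\xi^2\,\mathbb E|h^\top\tilde h|\le\xi^2\|\Sigma_\beta\|_F$. Averaging over $(\mathcal F,y)$ gives the second term. ∎

### B. Proof of Lemma 2

The idea is to detach a few regressors from their measurements. This is undetectable when they are chosen at random, and one of them must then receive only a small share of the sensor's bits.

*1) Reduction to bounded test functions.* Fix $\eta>0$. Let $\zeta_j$ be $\mathcal B$-measurable complex variables with $|\zeta_j|\le1$, and set

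$$Z_j=\operatorname{Re}\big(\zeta_je^{\mathrm i\eta v(j)}\big)-|\zeta_j|e^{-\eta^2\tau_j/2},\qquad\bar Z=\frac1T\sum_{j\in W}Z_j .$$

We will prove that $\mathbb E\bar Z\le o(1)$ for every choice of the $\zeta_j$.

To see that this suffices, let $\varphi_j=\mathbb E[e^{\mathrm i\eta v(j)}\mid\mathcal B]$. The best choice of $\zeta_j$ gives $\mathbb EZ_j=\mathbb E(|\varphi_j|-e^{-\eta^2\tau_j/2})_+$. Since $|\varphi_j|\ge1-\frac{\eta^2}2\operatorname{Var}(v(j)\mid\mathcal B)$, we have

$$\tau_j-\operatorname{Var}(v(j)\mid\mathcal B)\le\frac2{\eta^2}\big(|\varphi_j|-e^{-\eta^2\tau_j/2}\big)+\frac{\eta^2\sigma^4}4 .$$

Letting $L\to\infty$ and then $\eta\to0$ gives the lemma.

*2) Detaching regressors.* Regard all variables as fixed functions of the path and the data. In particular, $v(j)=d(j)-u_j^\top w_j$. Put $\tilde d_j=d(j)-u_j'^\top w_j'$.

For $A\subset W$, let $\mathbb P_A$ be the law in which each $u_j''$, $j\in A$, is replaced by an independent copy after $d(j)$ has been generated. The strategy is then run on the modified data. We have

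$$\frac{d\mathbb P_A}{d\mathbb P}=\prod_{j\in A}\ell_j,\qquad\ell_j=\frac{\phi_{\sigma^2+\|w_j''\|^2}(\tilde d_j)}{\phi_{\sigma^2}(v(j))}.$$

Fix an integer $r$. Two facts hold uniformly over $|A|\le r$.

- **(F1)** An event of $\mathbb P$-probability $o(1)$ has $\mathbb P_A$-probability $o(1)$.
- **(F2)** The average of $\mathbb P_{A\cup\{j\}}$ over $j\in W\setminus A$ is within $o(1)$ of $\mathbb P_A$ in total variation.

Indeed, $\log\ell_j\le v(j)^2/(2\sigma^2)$, and $\mathbb E_Av(j)^2\le\sigma^2+2D$ for $j\in A$. Hence $d\mathbb P_A/d\mathbb P$ is bounded in $\mathbb P_A$-probability, which proves (F1).

For (F2), work under $\mathbb P_A$. Given the path, the $\ell_j$ with $j\notin A$ are independent and have mean one. They are uniformly integrable, because $\mathbb E_A[\ell_j1\{\ell_j>s\}]=\mathbb P_{\{j\}}(\ell_j>s)$ tends to zero uniformly as $s\to\infty$. Truncation and Chebyshev's inequality show that their average tends to one in mean. This is (F2).

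*3) Finding a regressor about which little is sent.* During $W$, the sensor sends a string $\Upsilon$ of at most $b_0L$ bits, where $b_0$ does not depend on $L$. Let $G_A$ be the entropy of $\Upsilon$ when the $u_j''$, $j\in A$, are redrawn and the path and all other data are held fixed. Then $G_\emptyset=0$ and $0\le G_A\le b_0L$.

Choose distinct $j_1,\dots,j_r\in W$ uniformly at random, and put $A_m=\{j_1,\dots,j_m\}$. Let $\langle\cdot\rangle$ denote the average over this choice. Under $\mathbb P_{A_m}$, the mutual information between $u_{j_m}''$ and $\Upsilon$, given the path and all data except the detached regressors, is

$$\mathcal I_m=\mathbb E_{A_m}G_{A_m}-\mathbb E_{A_m}G_{A_{m-1}} .$$

By (F2), $\langle\mathbb E_{A_m}G_{A_{m-1}}\rangle=\langle\mathbb E_{A_{m-1}}G_{A_{m-1}}\rangle+o(L)$. The sum over $m$ therefore telescopes, and some $m\le r$ satisfies

$$\langle\mathcal I_m\rangle\le(b_0/r+o(1))L. \tag{16}$$

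*4) Reattaching that regressor.* Fix this $m$ and the indices. Write $A=A_m$, $j=j_m$, $u=u_j''$ and $x=w_j''$. Let $\mathcal F$ be generated by the sensor's exchanged bits and its data other than the detached regressors. Let $\mathcal O$ be generated by the path and the other sensors' data. Note that $\mathcal B\subset\mathcal F\vee\mathcal O$.

Under $\mathbb P_A$, the detached regressors are independent of the path and of all other data. Given the sensor's remaining data, specifying its exchanged bits imposes one condition on the detached regressors and another on $\mathcal O$. Hence $u$ and $\mathcal O$ are independent given $\mathcal F$. The mutual information between $u$ and $\mathcal F$ is at most that between $u$ and $\mathcal F\vee\mathcal O$, which equals $\mathcal I_m$.

Apply Lemma 4 under $\mathbb P_A$ to obtain $y$, $\bar x$ and $h$. By the independence just shown, its conclusion also holds with $\mathcal O$ added to the conditioning.

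For $\varrho>0$, consider the event

$$\mathcal G=\{\|x\|\le\varrho,\ |\tilde d_j|\le\varrho,\ \|h\|^2\ge\varepsilon_j\}.$$

The variable $\bar x$ is a function of the view and $y$. So Lemma 1, (F1) and Markov's inequality give

$$\mathbb P_{A_{m-1}}(\mathcal G^c)\le(\sigma^2+2D)/\varrho^2+o(1).$$

On the other hand,

$$\mathbb E_{A_{m-1}}[1_{\mathcal G}Z_j]=\mathbb E_A[1_{\mathcal G}Z_j/\ell_j]=\mathbb E_A[1_{\mathcal G}f(u^\top x)],$$

where

$$f(z)=\Big[\operatorname{Re}\big(\zeta_je^{\mathrm i\eta(\tilde d_j-z)}\big)-|\zeta_j|e^{-\eta^2\tau_j/2}\Big]\frac{\phi_{\sigma^2}(\tilde d_j-z)}{\phi_{\sigma^2+\|x\|^2}(\tilde d_j)} .$$

Both $f$ and $\mathcal G$ are determined by $(\mathcal F,\mathcal O,y)$. On $\mathcal G$, the Fourier transform of $f$ is bounded by $C_1e^{-\sigma^2\xi^2/4}$, where $C_1$ depends only on $\sigma,\eta,\varrho$. By Fourier inversion and Lemma 4,

$$\mathbb E_A[1_{\mathcal G}f(u^\top x)]\le\mathbb E_A\big[1_{\mathcal G}f(u^\top\bar x+\|h\|g_0)\big]+C_2\big(\sqrt{\mathcal I_m/L}+L^{-1/4}\big).$$

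Here $g_0$ is an independent standard Gaussian scalar, and $C_2$ does not depend on $r$.

The first term on the right is nonpositive. Indeed, on $\mathcal G$ the product $\phi_{\sigma^2}(\tilde d_j-z)\,\phi_{\|h\|^2}(z-u^\top\bar x)$ is proportional to a Gaussian density in $z$. Its variance is $\sigma^2\|h\|^2/(\sigma^2+\|h\|^2)\ge\tau_j$. Its characteristic function at $\eta$ thus has modulus at most $e^{-\eta^2\tau_j/2}$.

*5) Conclusion.* Since $j_m$ is uniform on $W\setminus A_{m-1}$, repeated use of (F2) gives

$$\langle\mathbb E_{A_{m-1}}Z_{j_m}\rangle=\langle\mathbb E_{A_{m-1}}\bar Z\rangle+o(1)=\mathbb E\bar Z+o(1).$$

Using $|Z_j|\le2$, step 4 and (16), we obtain

$$\limsup_{L\to\infty}\mathbb E\bar Z\le\frac{2(\sigma^2+2D)}{\varrho^2}+C_2\sqrt{b_0/r}.$$

Let $r\to\infty$, and then $\varrho\to\infty$. ∎

### C. Range safeguard for Algorithm 1

All nodes keep a coarse reference $c_b$, initially zero. Let $(u,d)$ be the sample of sensor 1 at the first iteration of cycle $b$, and let $r$ be a shared uniform unit vector. Sensor 1 computes

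$$s=\operatorname{sign}\big[(r^\top u)(d-u^\top c_b)\big].$$

This bit is relayed during step 2, when the links are idle. All nodes then set $c_{b+1}=c_b+sr$.

Put $y=x_b-c_b$ and $X_b=\|y\|$. The arcsine law for Gaussian signs gives

$$\mathbb E[s\,r^\top y\mid y]=\frac2\pi\,\mathbb E_r\Big[r^\top y\,\arcsin\frac{r^\top y}{\sqrt{X_b^2+\sigma^2}}\Big]\ge\frac{2(X_b-\sigma)}{\pi L}.$$

Expanding the fourth power of $X_{b+1}$ yields

$$\mathbb EX_{b+1}^4\le\mathbb EX_b^4-\frac8{\pi L}\mathbb EX_b^3+C'(1+\mathbb EX_b^2),$$

with $C'$ independent of $L$ and $b$. Young's inequality gives $C'X_b^2\le\frac4{\pi L}X_b^3+O(L^2)$. Summing over $b$ shows that the time average of $\mathbb EX_b^3$ is $O(L^3)$.

The safeguard projects $\hat w^{(b)}$, and the anchor after each round of cycle $b$, onto the ball of center $c_b$ and radius $L^4$. Then $e_b$ and $\rho_b$ are at most $2L^8+2\mathbb EX_b^2$, so their time averages are finite. The downlink quantizer's argument has norm at most $2L^4+K$, and is always within range.

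A projection does not increase the distance to $x_b$ when $X_b\le L^4$. Otherwise, the squared distance after projection is at most $4X_b^2\le4X_b^3/L^4$. Each projection therefore adds $O(1/L)$ to the time averages.

Finally, a sensor with $\|g_k\|>L^9$ sends $Q_{R_\nabla}(0)$. By Markov's inequality, some sensor does so with probability $O((\rho_b+1)L^{-18})$, whose time average is $O(L^{-10})$. In that event, if $X_{b+1}\le L^4$, the projected squared error is at most $4L^8$. Compared with a quantizer of unlimited range, this adds $O(L^{-2})$. Hence (5) and (6) hold for the safeguarded algorithm. ∎
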